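\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\allowdisplaybreaks

\begin{document}

\title{A Sharp Stability Threshold for Optimal Nonlinear Filtering of a Moving Pattern in a Stationary Gaussian Field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the frames of a camera are modeled as random fields that depend linearly on the state, detectability makes the optimal filter stable at every signal-to-noise ratio. This article determines what replaces that criterion for the basic nonlinear model, in which the state translates a known pattern of finite signal-to-noise ratio across a stationary Gaussian noise field. The state obeys linear dynamics with spectral radius $\rho>1$, nondegenerate Gaussian process noise and a known initial value. The dynamics and the position map are assumed detectable at every sampling period. Let $B$ be the Bhattacharyya exponent for testing whether the pattern is present at all. We prove that the optimal estimation error has a power-law tail of index exactly $2B/\log\rho$. In particular, the optimal filter has bounded mean square error if $B>\log\rho$, and the mean square error of every filter grows exponentially if $B<\log\rho$. We give a finite-horizon formula for $B$ with an error estimate, and a closed-form upper bound that is attained as the process noise vanishes. For a scalar state with multiplier $a$, the critical signal-to-noise ratio is at least $12\log|a|$ and tends to this value in that limit.
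\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{camera} delivers so many pixels per frame that it is natural to regard each frame as a function on a continuum. Varley, Molloy and Nair \cite{Varley} took this view for a finite-dimensional state observed linearly through a stationary noise field. They found the optimal linear filter in closed form and proved it stable under finite-dimensional stabilizability and detectability conditions. An image is seldom a linear function of the state, however. The camera in \cite{Varley} is linearized before the filter is applied, and nonlinear measurements are named there as an important direction for further work.

In this article we ask when \emph{any} filter can keep its error bounded once the linearization is removed. We study the most basic imaging nonlinearity, in which the state moves a known pattern across the image. This describes a target moving parallel to the image plane of a pinhole camera.

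The problem differs in kind from its linearization. In a linear model, two states become ever easier to distinguish as they move apart. Two copies of a pattern become no easier to distinguish once they have ceased to overlap. A run of unlucky frames can therefore make a false track look better than the true one for a long time, during which unstable dynamics drive the two tracks apart. Stability depends on the exact exponential rate at which such runs become rare. We show that this rate is twice the Bhattacharyya exponent of a simpler problem, that of deciding whether the frames contain a target at all.

\subsection{Literature Review}
The linear theory is due to \cite{Varley}, and the same authors have since proposed an extended Kalman filter for nonlinear measurements \cite{VarleyEKF}. Our interest is in limits that apply to all filters.

Such limits are well understood when an encoder may be designed. The data-rate theorem \cite{NairEvans} compares the channel rate with the entropy $H$ of the dynamics. Over noisy channels, bounded moments are governed by anytime reliability \cite{SahaiMitter}. The closest coding result to ours is that of Sahai \cite{Sahai}, who showed that repeated pulse-position modulation attains the orthogonal-signaling error exponent with delay, and gave a matching converse at high rates. A moving pattern resembles that code. In our problem, though, no encoder is available, the pulses are correlated, and the process noise displaces them at every step. For general sensors without an encoder, \cite{Li} obtains necessary conditions in terms of directed information. Exact thresholds without an encoder are known for linear measurements subject to erasures \cite{Sinopoli,ParkSahai}. Table \ref{tab:prev} lists several of these criteria.

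A second body of work concerns paths hidden in noise. Phase transitions for road tracking appear in \cite{Yuille}, and the detection of a hidden path in a graph is analyzed in \cite{Arias,Berger}. Kim and Lamacraft \cite{Kim} identified Bayesian tracking of a random walk in noisy images with a planted directed polymer; see \cite{McCulloch} for two and three dimensions. Gerbino \emph{et al.} \cite{Gerbino} modeled chaotic dynamics by a tree and found a transition governed by the competition between a Kullback--Leibler divergence and a Lyapunov exponent. To our knowledge, none of these works determines the mean square stability threshold, or the error tail, of an unstable linear Gaussian system observed through images.

\begin{table}[t]
\centering
\caption{Criteria for bounded mean square error. The first is sufficient. The others are sharp apart from boundary cases.}
\label{tab:prev}
\begin{tabular}{l p{0.46\columnwidth} l}
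\hline
Reference & Measurement & Criterion\\
\hline
\cite{Varley} & Linear, stationary noise field & Detectability\\
\cite{NairEvans} & Designed encoder, limited rate & Rate $>H$\\
\cite{ParkSahai} & Linear, erasure probability $\epsilon$, no eigenvalue cycles & $\epsilon\rho^2<1$\\
This article & Translated pattern, stationary Gaussian field, \ref{ass:noise}--\ref{ass:det} & $B>\log\rho$\\
\hline
\end{tabular}
\end{table}

\subsection{Contributions}
All results hold under Assumptions \ref{ass:noise}--\ref{ass:det} below. These require a finite signal-to-noise ratio, spectral radius $\rho>1$, positive-definite process noise covariance, and detectability at every sampling period. The pattern need not be differentiable, positive or compactly supported.

The main contribution is Theorem \ref{thm:main}. It shows that the optimal $p$th error moment is bounded if $p\log\rho<2B$, and grows at the exact exponential rate $p\log\rho-2B$ if $p\log\rho>2B$. The optimal error tail has index $2B/\log\rho$. No limit of small noise or strong signal is involved. Boundedness in the case $p\log\rho=2B$ is not decided.

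The second contribution is a formula that determines $B$ from $L$ frames to within $O(L^{-1}\log L)$ (Theorem \ref{thm:finite}).

The third is a closed-form signal-to-noise ratio below which no filter is mean square stable, whatever the process noise covariance and the shape of the pattern. It becomes the exact threshold as the process noise vanishes (Theorem \ref{thm:explicit} and Corollary \ref{cor:snr}).

The proofs borrow several classical ideas: Gaussian interpolation \cite{Kahane}, the classification of errors by their age used for tree codes (as in \cite{Sahai}), the reduction of estimation to binary testing \cite{ZivZakai}, fractional moments \cite{Gallager,Comets}, and a change of measure along a distinguished path \cite{LPP}. The step that makes the upper and lower bounds meet is a random coloring of the state space. It places the true and false tracks in two families whose likelihoods are almost independent, at a negligible cost in the exponent.

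\subsection{Organization}
Section \ref{sec:prelim} collects the tools we use, and Section \ref{sec:model} defines the model and the exponent $B$. Section \ref{sec:stab} proves the stability theorem. Section \ref{sec:eval} evaluates $B$ and compares the outcome with existing criteria. Two longer arguments are placed in the appendices.

\section{Preliminaries}\label{sec:prelim}
Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $|\cdot|_\infty$ is the maximum norm. For $a\in\mathbb{Z}^n$ we write $\Gamma_a\triangleq a+[0,1)^n$. The letter $c$ denotes a positive constant that may change between occurrences and does not depend on any time index.

\subsection{Detectability and Arithmetic Progressions}
The stable subspace of $A\in\R^{n\times n}$ is its spectral subspace for the eigenvalues with $|\lambda|<1$. Let $V$ be the spectral subspace for $|\lambda|\ge1$, and let $\Pi$ be the projection onto $V$ along the stable subspace.

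\begin{definition}[Detectability]
The pair $(A,C)$ is \emph{detectable} if every $u$ with $CA^ku=0$ for $0\le k<n$ lies in the stable subspace of $A$.
\end{definition}

The following theorem will limit how often two distant states can have the same image.

\begin{theorem}[Szemer\'edi \cite{Szemeredi}]\label{thm:sz}
Fix $\epsilon>0$ and $n\ge1$. For all sufficiently large $q$, every subset of $\{1,\dots,q\}$ with more than $\epsilon q$ elements contains an $n$-term arithmetic progression.
\end{theorem}

\subsection{Gaussian Interpolation}
For $0\le\theta\le1$, let $X_\theta$ be a centered Gaussian vector with covariance $(1-\theta)\Sigma^0+\theta\Sigma^1$. Suppose that $f$ is smooth and that $f$ and its first two derivatives grow at most exponentially. Gaussian integration by parts gives \cite[Sec.~1.3]{Talagrand}
\begin{equation}\label{eq:interp}
\frac{d}{d\theta}\E f(X_\theta)=\frac12\sum_{j,l}(\Sigma^1-\Sigma^0)_{jl}\,\E\,\partial_j\partial_lf(X_\theta).
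\end{equation}

\subsection{The Minimum of Two Independent Copies}
\begin{lemma}\label{lem:min}
Let $W,W'\ge0$ be independent and identically distributed, with $\E W\le1$ and $b\triangleq\E\sqrt W>0$. Then
\[
\E\min(W,W')\ge\frac{b^2}{4\log(4/b)}.
\]
\end{lemma}
\begin{proof}
We have
\begin{align*}
b&=\int_0^\infty\frac{\Prob(W>u)}{2\sqrt u}\,du,\\
\E\min(W,W')&=\int_0^\infty\Prob(W>u)^2\,du.
\end{align*}
In the first integral, the range $u<b^2/16$ contributes at most $b/4$. By Markov's inequality, so does the range $u>16/b^2$. The Cauchy--Schwarz inequality on the remaining range gives $b^2/4\le\log(4/b)\,\E\min(W,W')$.
\end{proof}

\section{Problem Formulation and Assumptions}\label{sec:model}
The state $x_k\in\R^n$ and the frames $z_k:\R^d\to\R^m$ obey
\begin{align}
x_{k+1}&=Ax_k+w_k,\qquad x_0=0,\label{eq:state}\\
z_k(i)&=\gamma(i-Cx_k)+v_k(i),\qquad i\in\R^d,\ k\ge1.\label{eq:obs}
\end{align}
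Here $\gamma:\R^d\to\R^m$ is a known pattern, and $C\in\R^{d\times n}$ gives its position in the image. The vectors $w_k$ have law $\mathcal N(0,Q)$. The $v_k$ are centered stationary Gaussian fields with $\E[v_k(i)v_k(i')^\top]=R(i-i')$. All the $w_k$ and $v_k$ are mutually independent.

Write $\bar f(\omega)=\int f(i)e^{-2\pi\mathrm j\,\omega\cdot i}di$. Let $\rho$ be the spectral radius of $A$, and let $H\triangleq\sum_{|\lambda|>1}\log|\lambda|$, where eigenvalues are counted with algebraic multiplicity. The following assumptions are in force throughout.

\begin{assumption}\label{ass:noise}
The functions $\gamma$ and $R$ are continuous and integrable, and $\bar R(\omega)$ is invertible for almost all $\omega$.
\end{assumption}
\begin{assumption}\label{ass:snr}
The signal-to-noise ratio per frame,
$\eta\triangleq\int_{\R^d}\bar\gamma^*\bar R^{-1}\bar\gamma\,d\omega$,
is positive and finite.
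\end{assumption}
\begin{assumption}\label{ass:dyn}
$Q$ is positive definite and $\rho>1$.
\end{assumption}
\begin{assumption}\label{ass:det}
The pair $(A^j,C)$ is detectable for every $j\ge1$.
\end{assumption}

Assumption \ref{ass:det} holds if $C$ has full column rank. By the eigenvector test, it also holds if $(A,C)$ is detectable and no ratio of two distinct eigenvalues of modulus at least one is a root of unity. Section \ref{sec:compare} shows that it cannot be replaced by detectability of $(A,C)$ alone. Stable modes, modes on the unit circle and Jordan blocks are all allowed.

\subsection{Likelihood Ratios}
Let $\Prob_0$ and $\E_0$ refer to frames that contain noise only. By \ref{ass:noise} and \ref{ass:snr}, each translate $\gamma(\cdot-y)$ lies in the Cameron--Martin space of the noise. The inner product of the translates by $y$ and $y'$ is $K(y-y')$, where
\[
K(y)\triangleq\int_{\R^d}\cos(2\pi\omega\cdot y)\,\bar\gamma^*\bar R^{-1}\bar\gamma\,d\omega.
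\]
The function $K$ is continuous and $|K|\le K(0)=\eta$. By the Riemann--Lebesgue lemma, $K(y)\to0$ as $|y|\to\infty$.

By the Cameron--Martin theorem \cite[Sec.~2.4]{Bogachev}, the law of $z_k$ given $Cx_k=y$ has density
\[
\ell_k(y)=\exp\big(\zeta_k(y)-\eta/2\big)
\]
with respect to $\Prob_0$, where $\zeta_k$ is the output of the whitened matched filter. Under $\Prob_0$, the $\zeta_k$ are independent centered stationary Gaussian fields with covariance $K$. We take jointly measurable versions.

For a path $x=(x_1,\dots,x_t)$ and a finite measure $\mu$ on paths, define
\[
\Lambda(x)\triangleq\prod_{k=1}^t\ell_k(Cx_k),\qquad Z(\mu)\triangleq\int\Lambda(x)\,\mu(dx).
\]
We use the same notation on other time intervals. The mean $\E_0Z(\mu)$ is the total mass of $\mu$. If $\mu$ is the prior law of the path, then the frames have density $Z(\mu)$ with respect to $\Prob_0$, and the posterior law of the path is $\Lambda(x)\mu(dx)/Z(\mu)$.

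Since the $\zeta_k$ are independent and stationary, adding one deterministic sequence to all paths does not change the $\Prob_0$-law of $Z(\mu)$. We call this \emph{shift invariance}.

\subsection{The Detection Exponent}
Let $Z_t$ denote $Z(\mu)$ when $\mu$ is the law of $(x_1,\dots,x_t)$ under \eqref{eq:state}. The Bhattacharyya coefficient between $t$ frames with a target and $t$ frames without one is
\[
b_t\triangleq\E_0\sqrt{Z_t}.
\]
Let $\beta_t$ be the supremum of the same coefficient when $x_0$ is instead given an arbitrary law on one of the cubes $\Gamma_a$.

\begin{lemma}\label{lem:B}
The limit
\begin{equation}\label{eq:B}
B\triangleq\lim_{t\to\infty}-\frac1t\log b_t
\end{equation}
exists and lies in $[0,\eta/8]$. Moreover, $\beta_t\le e^{-Bt+o(t)}$.
\end{lemma}
\begin{proof}
Jensen's inequality gives $e^{-\eta t/8}\le b_t\le1$. Given the first $t$ frames, $Z_{t+u}/Z_t$ is a mixture, over the value of $x_t$, of variables that each have the law of $Z_u$ by shift invariance. Concavity of the square root gives $b_{t+u}\ge b_tb_u$, so the limit exists by Fekete's lemma.

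For $\beta_t$ we may assume $x_0\in\Gamma_0$. The density of $x_1$ at $x$ is then at most $e^{c|x|}$ times the $\mathcal N(0,Q)$ density. Split the paths according to whether $|x_1|\le t^{2/3}$. Subadditivity of the square root and Jensen's inequality give
\[
\beta_t\le e^{ct^{2/3}}b_t+c\,e^{-t^{4/3}/c}.\qedhere
\]
\end{proof}

\section{Optimal Nonlinear Filter Stability}\label{sec:stab}
An estimator $\hat x_k$ is any measurable function of $z_1,\dots,z_k$. We also allow independent randomization, which does not change the infima below. For $p>0$ and $r>0$, define
\begin{align*}
J_k(p)&\triangleq\inf_{\hat x_k}\E|x_k-\hat x_k|^p,\\
\mathcal T(r)&\triangleq\sup_{k\ge1}\,\inf_{\hat x_k}\Prob\big(|x_k-\hat x_k|\ge r\big).
\end{align*}
Thus $J_k(2)$ is the mean square error of the conditional mean. This section proves the following theorem.

\begin{theorem}\label{thm:main}
Consider \eqref{eq:state}--\eqref{eq:obs} under \ref{ass:noise}--\ref{ass:det}, and let $p>0$.
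\begin{enumerate}
\item If $p\log\rho<2B$, then $\sup_kJ_k(p)<\infty$.
\item If $p\log\rho>2B$, then
\[
\lim_{k\to\infty}\frac1k\log J_k(p)=p\log\rho-2B.
\]
\item The optimal error tail satisfies
\[
\lim_{r\to\infty}\frac{\log\mathcal T(r)}{\log r}=-\frac{2B}{\log\rho}.
\]
\end{enumerate}
In particular, the optimal filter is mean square stable if $B>\log\rho$, and no filter is mean square stable if $B<\log\rho$.
\end{theorem}

We first show that separated families of paths have nearly independent likelihoods. Both halves of the theorem follow from this fact.

\subsection{Decoupling of Separated Paths}
Define the \emph{overlap} of two paths $x,x'$ to be $\sum_k|K(C(x_k-x'_k))|$. The first lemma states that paths which stay far apart in the state space have small overlap, even though their images may cross.

\begin{lemma}\label{lem:sep}
For every $\delta>0$ there is an integer $q\ge1/\delta$ with the following property. For every $M>0$ there is $D\ge1$ such that, whenever $t\ge1$, $e_{k+1}=Ae_k+u_k$, and
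\[
|(I-\Pi)e_0|^2+\sum_{k=0}^{t-1}|u_k|^2\le Mt,
\]
we have
\[
\sum_{k=1}^t|K(Ce_k)|\le\delta t+\eta q(2+\kappa).
\]
Here $\kappa$ is the number of integers $j\in[1,t/q]$ with $|e_{jq}|<D$.
\end{lemma}

The proof is given in Appendix \ref{app:sep}. The second lemma converts small overlap into near independence. It requires no condition on the sign of $K$.

\begin{lemma}\label{lem:dec}
Let $\mu,\mu'$ be nonzero finite measures on paths, and suppose that $\mu\otimes\mu'$-almost every pair has overlap at most $\Delta$. Let $Z'(\mu')$ be computed from an independent copy of the noise frames. Let $F$ be either
\[
F(a,b)=\frac{ab}{a+b}\quad\text{or}\quad F(a,b)=(ab)^s,\ \ 0<s\le1.
\]
Then
\[
e^{-\Delta}\le\frac{\E_0F(Z(\mu),Z(\mu'))}{\E_0F(Z(\mu),Z'(\mu'))}\le e^{\Delta}.
\]
\end{lemma}
\begin{proof}
Both choices satisfy $0\le ab\,\partial_a\partial_bF\le F$. Indeed, the middle expression equals $2a^2b^2/(a+b)^3$ in the first case and $s^2F$ in the second.

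Suppose first that $\mu=\sum_j\mu_j\delta_{x^j}$ and $\mu'=\sum_l\mu'_l\delta_{y^l}$ are finite sums. The centered log-likelihoods of $x^j$ and $y^l$ are jointly Gaussian, with covariance
\[
\sigma_{jl}=\sum_kK(C(x^j_k-y^l_k)),\qquad|\sigma_{jl}|\le\Delta.
\]
Multiply these cross-covariances by $\theta\in[0,1]$, and leave the covariances within each family unchanged. This interpolates between independent frames at $\theta=0$ and common frames at $\theta=1$. Write $\Lambda_j,\Lambda'_l$ for the resulting likelihoods, $Z,Z'$ for their weighted sums, and $f(\theta)=\E F(Z,Z')$. By \eqref{eq:interp},
\begin{align*}
|f'(\theta)|&=\Big|\E\Big[\partial_a\partial_bF(Z,Z')\sum_{j,l}\sigma_{jl}\,\mu_j\Lambda_j\,\mu'_l\Lambda'_l\Big]\Big|\\
&\le\Delta\,\E\big[ZZ'\,\partial_a\partial_bF(Z,Z')\big]\le\Delta f(\theta).
\end{align*}
Integration over $\theta$ proves the claim.

In general, replace $\mu$ and $\mu'$ by empirical measures of $N$ independent samples, scaled to the same total masses. Almost surely, all sampled pairs obey the overlap bound. Since $\E_0\Lambda(x)^2=e^{\eta t}$ for paths of length $t$, the resulting mean square errors in $Z(\mu)$ and $Z(\mu')$ are $O(1/N)$ on average over the samples. We can therefore choose admissible finite sums that converge in $L_2(\Prob_0)$. As $F$ is continuous and $F\le1+a^2+b^2$, the inequalities pass to the limit.
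\end{proof}

For the rest of this section, $F(a,b)=ab/(a+b)$. It satisfies
\begin{equation}\label{eq:F}
\tfrac12\min(a,b)\le F(a,b)\le\min(a,b)\le\sqrt{ab}.
\end{equation}
By a Chernoff bound, we may fix $M_0\ge1$ such that
\begin{equation}\label{eq:reg}
\Prob\Big(\sum_{k=0}^{t-1}|w_k|^2>M_0t\Big)\le e^{-2(B+1)t}\quad\text{for all }t\ge1.
\end{equation}
A path segment of $t$ steps is called \emph{regular} if $\sum|x_{k+1}-Ax_k|^2\le M_0t$ over those steps.

\subsection{An Upper Bound on the Optimal Error}
Fix $\delta\in(0,1)$, and take $q$ and $D$ from Lemma \ref{lem:sep} with $M=5M_0$. For a horizon $T$, let $x'$ be a path drawn from the posterior given $z_1,\dots,z_T$, conditionally independently of the true path $x$. Unconditionally, $x'$ has the same law as $x$.

Let $\tau$ be the largest multiple of $q$ in $[0,T]$ for which $|x_\tau-x'_\tau|_\infty\le3D$. Such a multiple exists because $x_0=x_0'$. We regard $T-\tau$ as the age of the current error.

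\begin{proposition}\label{prop:age}
Let $c_n\triangleq2+\log(4\cdot3^n)$. There is a constant $c$ such that, for all $T\ge t\ge0$,
\[
\Prob(\tau=T-t)\le c\,e^{-(2B-c_n\delta)t}.
\]
\end{proposition}
\begin{proof}
Put $k=T-t$, which we may take to be a multiple of $q$. By enlarging $c$, we may assume that $t$ exceeds any given constant, and in particular that $t\ge q$. By \eqref{eq:reg}, the probability that $x$ or $x'$ is not regular on $[k,T]$ is at most $2e^{-2(B+1)t}$.

\emph{Step 1: a random coloring.}
Independently for each integer $j\in[1,t/q]$, tile $\R^n$ by a uniformly shifted grid of cubes of side $3D$. Color each cube red or blue by an independent fair coin. The \emph{core} of a cube is the concentric cube of side $2D$.

Call a path \emph{red} if it is regular on $[k,T]$ and, for every $j$, its state at time $k+jq$ lies in a red core of the $j$th grid. Define \emph{blue} paths likewise. Every red path is at distance at least $D$ from every blue path at all of these times.

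Two given points both lie in cores with probability at least $3^{-n}$, since the probability is at least $1/3$ in each coordinate. If they are more than $3D$ apart in the maximum norm, they lie in different cubes. Hence any fixed pair of regular paths with $\tau=k$ is colored (red, blue) with probability at least $(4\cdot3^n)^{-t/q}\ge(4\cdot3^n)^{-\delta t}$. By Fubini's theorem,
\begin{equation}\label{eq:color}
\Prob(\tau=k)\le2e^{-2(B+1)t}+(4\cdot3^n)^{\delta t}\sup\Prob(\mathcal E),
\end{equation}
where the supremum is over colorings and
\[
\mathcal E\triangleq\{|x_k-x'_k|_\infty\le3D,\ x\text{ is red},\ x'\text{ is blue}\}.
\]

\emph{Step 2: conditioning on the past.}
Fix a coloring and condition on $z_1,\dots,z_k$. Let $\mu$ be the conditional law of $(x_k,\dots,x_T)$, and put $\pi_a=\mu(x_k\in\Gamma_a)$. Let $\mu_a^{\rm r}$ and $\mu_a^{\rm b}$ be the restrictions of $\mu$ to the red and blue paths with $x_k\in\Gamma_a$. From now on, $Z$ uses only the frames $k+1,\dots,T$.

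These frames have conditional density $Z(\mu)$. The conditional probability that $x$ is red with $x_k\in\Gamma_a$, and $x'$ is blue with $x'_k\in\Gamma_{a'}$, is therefore
\begin{equation}\label{eq:pair}
\E_0\frac{Z(\mu_a^{\rm r})Z(\mu_{a'}^{\rm b})}{Z(\mu)}\le\E_0F\big(Z(\mu_a^{\rm r}),Z(\mu_{a'}^{\rm b})\big).
\end{equation}
The inequality holds because no path is both red and blue. Terms in which either measure vanishes are zero and may be omitted.

\emph{Step 3: decoupling.}
Only pairs with $|a-a'|_\infty\le3D+1$ contribute to $\mathcal E$. For such a pair, the difference of a red path and a blue path has bounded initial value and input energy at most $4M_0t$. For large $t$, Lemma \ref{lem:sep} applies with $\kappa=0$ and bounds the overlap by $\delta t+2\eta q$. By Lemma \ref{lem:dec} and \eqref{eq:F}, the right side of \eqref{eq:pair} is at most
\[
c\,e^{\delta t}\,\E_0\sqrt{Z(\mu_a^{\rm r})}\;\E_0\sqrt{Z(\mu_{a'}^{\rm b})}\le c\,e^{\delta t}\sqrt{\pi_a\pi_{a'}}\,\beta_t^2.
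\]
Since $\sqrt{\pi_a\pi_{a'}}\le(\pi_a+\pi_{a'})/2$, the sum of these square roots over the contributing pairs is at most $(6D+3)^n$. Thus $\Prob(\mathcal E)\le c\,e^{\delta t}\beta_t^2$, uniformly in $k$ and in the coloring. Lemma \ref{lem:B} and \eqref{eq:color} complete the proof.
\end{proof}

\subsection{A Lower Bound for Every Filter}
\begin{proposition}\label{prop:lower}
As $T\to\infty$,
\[
\inf_{\hat x_T}\Prob\big(|x_T-\hat x_T|\ge\rho^{T-1}/4\big)\ge e^{-2BT-o(T)}.
\]
\end{proposition}
\begin{proof}
Choose a unit vector $\phi\in\mathbb C^n$ with $\phi^\top A=\lambda\phi^\top$ and $|\lambda|=\rho$. Choose $\xi\in\R^n$ with $|\phi^\top\xi|=1$. Put $g=\lceil\sqrt T\rceil$ and $t=T-g$.

\emph{Step 1: two families of paths.}
Let $\vartheta=(x_1,\dots,x_g)$ be generated by taking $x_1$ uniform on $\Gamma_0$ and then following \eqref{eq:state}. Let $\mu_\vartheta$ be the law of the path that begins with $\vartheta$ and continues according to \eqref{eq:state}, restricted to paths that are regular on $[g,T]$. Let $\mu'_\vartheta$ be its translate by the sequence $(A^{k-1}\xi)_{k\ge1}$.

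The $\mathcal N(0,Q)$ density is bounded below on $\Gamma_0\cup(\xi+\Gamma_0)$. Hence the true law of $(x_1,\dots,x_T)$ dominates the measure $c\,\E_\vartheta[\mu_\vartheta+\mu'_\vartheta]$.

Take any path from each family, and let $e$ be their difference. Then $e_g=A^{g-1}\xi$, and each later input to $e$ has norm at most $2\sqrt{M_0t}$. For large $T$ and all $g\le k\le T$,
\begin{equation}\label{eq:apart}
|e_k|\ge|\phi^\top e_k|\ge\rho^{k-g}\Big(\rho^{g-1}-\frac{2\sqrt{M_0t}}{\rho-1}\Big)\ge\frac{\rho^{k-1}}2.
\end{equation}
Every value of $\hat x_T$ is therefore at distance at least $\rho^{T-1}/4$ from all the endpoints of at least one family. It follows that
\begin{multline}\label{eq:twopoint}
\Prob\big(|x_T-\hat x_T|\ge\rho^{T-1}/4\big)\\
\ge c\,\E_\vartheta\E_0\min\big(Z(\mu_\vartheta),Z(\mu'_\vartheta)\big).
\end{multline}

\emph{Step 2: decoupling.}
Fix $\delta>0$. The vector $(I-\Pi)e_g$ is bounded. By \eqref{eq:apart} and Lemma \ref{lem:sep}, the overlap of the two paths is at most $\eta g+\delta t+2\eta q\le2\delta T$ for large $T$. By Lemma \ref{lem:dec}, \eqref{eq:F} and shift invariance,
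\[
\E_0\min\big(Z(\mu_\vartheta),Z(\mu'_\vartheta)\big)\ge\tfrac12e^{-2\delta T}\,\E\min(W,W'),
\]
where $W,W'$ are independent copies of $Z(\mu_\vartheta)$.

The first $g$ frames contribute an independent lognormal factor to $W$. By \eqref{eq:reg}, discarding the irregular paths lowers $b_t$ by at most $e^{-(B+1)t}$. Thus, for every $\vartheta$,
\[
\E\sqrt W\ge e^{-\eta g/8}\big(b_t-e^{-(B+1)t}\big)=e^{-BT-o(T)}.
\]
Lemma \ref{lem:min} now bounds \eqref{eq:twopoint} below by $e^{-2(B+\delta)T-o(T)}$, and $\delta$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Use the posterior sample $x'_T$ as an estimator, and put $w'_k=x'_{k+1}-Ax'_k$. On the event $\tau=T-t$, the error $|x_T-x'_T|$ is at most
\[
3D\sqrt n\,\|A^t\|+\sum_{j=0}^{t-1}\|A^j\|\big(|w_{T-1-j}|+|w'_{T-1-j}|\big).
\]
Each $w_k$ and $w'_k$ has law $\mathcal N(0,Q)$. The $L_{p/\delta}$ norm of this bound is therefore at most $c(\rho e^\delta)^t$. H\"older's inequality and Proposition \ref{prop:age} give
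\begin{equation}\label{eq:upper}
\E|x_T-x'_T|^p\le c\sum_{t=0}^T(\rho e^\delta)^{pt}\,e^{-(1-\delta)(2B-c_n\delta)t}.
\end{equation}
If $p\log\rho<2B$, the sum is bounded in $T$ when $\delta$ is small. This proves the first assertion.

If $p\log\rho>2B$, letting $\delta\to0$ in \eqref{eq:upper} bounds the growth rate above by $p\log\rho-2B$. Proposition \ref{prop:lower} gives the matching bound $J_T(p)\ge(\rho^{T-1}/4)^pe^{-2BT-o(T)}$.

For the third assertion, Markov's inequality gives $\mathcal T(r)\le c\,r^{-p}$ whenever $0<p<2B/\log\rho$. If $B=0$, we use $\mathcal T(r)\le1$ instead. For the lower bound, apply Proposition \ref{prop:lower} with the least $T$ such that $\rho^{T-1}/4\ge r$.
\end{proof}

For $p\ge1$, Jensen's inequality shows that the conditional mean also satisfies \eqref{eq:upper}.

\section{Evaluation of the Threshold}\label{sec:eval}
\subsection{A Finite-Horizon Formula}
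Let $\nu_L$ be the law of $(x_1,\dots,x_L)$ when $x_1$ is uniform on $\Gamma_0$ and the later states follow \eqref{eq:state}. Let $U_L(a)$ be the value of $Z$ at the restriction of $\nu_L$ to $\{x_L\in\Gamma_a\}$. This is the mass that the unnormalized filter assigns to $\Gamma_a$, and its $\Prob_0$-mean is $P_a\triangleq\nu_L(x_L\in\Gamma_a)$. Define
\begin{align*}
\Psi_L(s)&\triangleq\sum_{a\in\mathbb Z^n}\E_0U_L(a)^s,\\
B_L&\triangleq\sup_{1/2\le s\le1}\frac{-\log\Psi_L(s)}{2sL}.
\end{align*}
For $0<s\le1$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
P_a^s\,e^{-s(1-s)\eta L/2}\le\E_0U_L(a)^s\le P_a^s,
\end{equation}
so $\Psi_L(s)$ is positive and finite.

\begin{theorem}\label{thm:finite}
Under \ref{ass:noise}--\ref{ass:det}, there is a constant $c_1$, depending only on $A$ and $Q$, such that
\begin{equation}\label{eq:Blow}
B\ge B_L-c_1/L\qquad\text{for all }L\ge1.
\end{equation}
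Conversely, as $L\to\infty$,
\begin{equation}\label{eq:Bup}
B\le B_L+O(L^{-1}\log L).
\end{equation}
\end{theorem}
\begin{proof}
Fix $s\in[1/2,1]$. For a finite measure $\pi$ on $\R^n$, put $\Phi(\pi)=\sum_a\pi(\Gamma_a)^s$. This functional is monotone and subadditive, and a translation of $\pi$ multiplies it by at most $2^n$. Let $\pi_k$ be the unnormalized filter at time $k$. It has total mass $Z_k$, and $\Phi(\pi_0)=1$.

The transition density from any point of $\Gamma_a$ is at most
\[
\sum_{a'\in\mathbb Z^n}c\,e^{-|a'|^2/c}\,\mathbf 1_{Aa+\Gamma_{a'}},
\]
where $c$ depends only on $A$ and $Q$. Hence
\[
\pi_{k+L}\le\sum_{a,a'}\pi_k(\Gamma_a)\,c\,e^{-|a'|^2/c}\,\pi^{a,a'}.
\]
Here $\pi^{a,a'}$ is the unnormalized filter obtained from frames $k+1,\dots,k+L$ when $x_{k+1}$ is uniform on $Aa+\Gamma_{a'}$. Under $\Prob_0$ it is independent of $\pi_k$, and shift invariance gives $\E_0\Phi(\pi^{a,a'})\le2^n\Psi_L(s)$. Consequently
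\[
\E_0\Phi(\pi_{k+L})\le e^{c_1}\Psi_L(s)\,\E_0\Phi(\pi_k),
\]
with $c_1\ge0$ depending only on $A$ and $Q$. Since $Z_k^s\le\Phi(\pi_k)$ and $s\ge1/2$,
\[
b_{NL}\le(\E_0Z_{NL}^s)^{1/(2s)}\le\big(e^{c_1}\Psi_L(s)\big)^{N/(2s)}.
\]
Letting $N\to\infty$ proves \eqref{eq:Blow}. The proof of \eqref{eq:Bup} is given in Appendix \ref{app:spine}.
\end{proof}

\subsection{An Explicit Signal-to-Noise Threshold}
Define
\begin{align*}
B^*&\triangleq\max_{1/2\le s\le1}(1-s)\Big(\frac\eta4-\frac H{2s}\Big)\\
&=\begin{cases}
0,&\eta\le2H,\\
\frac14\big(\sqrt\eta-\sqrt{2H}\big)^2,&2H\le\eta\le8H,\\
\eta/8-H/2,&\eta\ge8H.
\end{cases}
\end{align*}

\begin{theorem}\label{thm:explicit}
Under \ref{ass:noise}--\ref{ass:det}, $B\le B^*$. If $Q=\epsilon^2Q_0$, with $Q_0$ and all other data fixed, then $B\to B^*$ as $\epsilon\to0$.
\end{theorem}
\begin{proof}
Let $\Pi_{\rm u}$ be the spectral projection of $A$ for the eigenvalues with $|\lambda|>1$. Under $\nu_L$, the vector $\Pi_{\rm u}x_L$ is $A^{L-1}\Pi_{\rm u}x_1$ plus an independent term. Its density on the range of $\Pi_{\rm u}$ is thus at most $c\,e^{-HL}$. Hence $P_a\le c\,e^{-HL}$, and so $\sum_aP_a^s\ge(c\,e^{-HL})^{s-1}$. The first inequality in \eqref{eq:jensen} gives $B_L\le B^*+O(1/L)$. By \eqref{eq:Bup}, $B\le B^*$.

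For the limit, divide the state by $\epsilon$. This replaces $(A,\epsilon^2Q_0,C)$ by $(A,Q_0,\epsilon C)$ and leaves $B$ unchanged. In the new coordinates, neither $c_1$ nor $P_a$ depends on $\epsilon$.

Fix $L$ and $s$. By continuity of $K$, we have $U_L(a)\to P_a\prod_{k\le L}\ell_k(0)$ in $L_1(\Prob_0)$ as $\epsilon\to0$. By \eqref{eq:jensen} and dominated convergence,
\begin{equation}\label{eq:psilim}
\Psi_L(s)\to e^{-s(1-s)\eta L/2}\sum_aP_a^s.
\end{equation}

It remains to bound this sum. Let $\Sigma=\sum_{j<L}A^jQ_0(A^j)^\top$. The uniform law on $\Gamma_0$ is at most a constant times $\mathcal N(0,Q_0)$, so $P_a\le c\,\mathcal N(0,\Sigma)(\Gamma_a)$. Since $\Sigma\ge Q_0$, any two points $x,y$ of one unit cube satisfy $x^\top\Sigma^{-1}x\ge\frac12y^\top\Sigma^{-1}y-c$. Therefore
\begin{align*}
\sum_aP_a^s&\le c\,(\det\Sigma)^{-s/2}\int_{\R^n}e^{-s\,y^\top\Sigma^{-1}y/4}\,dy\\
&\le c\,(\det\Sigma)^{(1-s)/2}.
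\end{align*}
Hadamard's inequality in a Jordan basis of $A$ gives $\det\Sigma\le c\,L^ce^{2HL}$. Combining this with \eqref{eq:Blow} and \eqref{eq:psilim} yields
\[
\liminf_{\epsilon\to0}B\ge B^*-O(L^{-1}\log L).
\]
Now let $L\to\infty$.
\end{proof}

\begin{corollary}\label{cor:snr}
Under \ref{ass:noise}--\ref{ass:det}, vary $\eta$ by scaling the amplitude of $\gamma$. There is a finite $\eta_c$ such that the optimal mean square error is bounded for $\eta>\eta_c$ and unbounded for $\eta<\eta_c$. It satisfies $\eta_c\ge\eta_*$, where
\[
\eta_*\triangleq\begin{cases}
4H+8\log\rho,&H\le2\log\rho,\\
\big(\sqrt{2H}+2\sqrt{\log\rho}\big)^2,&H\ge2\log\rho.
\end{cases}
\]
For $\eta<\eta_*$, the mean square error of every filter grows exponentially. If $Q=\epsilon^2Q_0$, then $\eta_c\to\eta_*$ as $\epsilon\to0$.
\end{corollary}
\begin{proof}
For $0<\theta<1$, the frame $\theta z_k+\sqrt{1-\theta^2}\,v'_k$, with $v'_k$ an independent noise field, simulates the pattern $\theta\gamma$. Boundedness is thus monotone in $\eta$, which defines $\eta_c\in[0,\infty]$. The value $\eta_*$ is the unique solution of $B^*=\log\rho$. All claims other than finiteness now follow from Theorems \ref{thm:main} and \ref{thm:explicit}.

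For finiteness, partition $\Gamma_0$ into finitely many pieces such that $K(C(x-x^\circ))\ge\eta/2$ whenever $x$ and $x^\circ$ lie in the same piece. The partition can be chosen independently of the amplitude. Fix a piece and a point $x^\circ$ in it. Let $W$ be the integral of $\ell_1(Cx)$ over the piece, and let $\mathcal G=\{\zeta_1(Cx^\circ)>\eta/4\}$.

When the target is in the piece, $\zeta_1(Cx^\circ)$ has mean at least $\eta/2$ and variance $\eta$. The Cauchy--Schwarz inequality and the Gaussian tail bound give
\[
\E_0\sqrt W\le\Prob_0(\mathcal G)^{1/2}+\big(\E_0[W\mathbf 1_{\mathcal G^c}]\big)^{1/2}\le2e^{-\eta/64}.
\]
Hence $\Psi_1(1/2)\le c\,e^{-\eta/64}$, with $c$ independent of the amplitude. By \eqref{eq:Blow}, $B\to\infty$ as $\eta\to\infty$.
\end{proof}

\subsection{Comparisons to Existing Results}\label{sec:compare}
\emph{Linearization.}
Suppose that the matrix $\Omega=4\pi^2\int\omega\omega^\top(\bar\gamma^*\bar R^{-1}\bar\gamma)\,d\omega$ is finite. It is then positive definite. Linearizing \eqref{eq:obs} at any state gives a model of the type studied in \cite{Varley}, with information matrix $S=C^\top\Omega C$. The pair $(A,S^{1/2})$ is detectable, so the Riccati recursion of \cite{Varley} converges at every amplitude. Corollary \ref{cor:snr} shows that this convergence is no guide to the nonlinear system. Even above $\eta_c$ the error has a power-law tail, whereas the error in the linearized model is Gaussian.

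\emph{Capacity and coding.}
A frame carries at most $\eta/2$ nats about the state. Comparing this with $H$, as in data-rate and directed-information arguments \cite{NairEvans,Li}, gives the necessary condition $\eta\ge2H$. For a scalar state with multiplier $a$, this reads $\eta\ge2\log|a|$. Corollary \ref{cor:snr} requires $\eta\ge12\log|a|$, and the constant $12$ is best possible. The quantity $2B^*$ is the orthogonal-signaling exponent at rate $H$ and capacity $\eta/2$ \cite{Gallager,Sahai}. An uncoded moving pattern thus attains the exponent of Sahai's code in the limit of small process noise, and never exceeds it.

\emph{Erasures and eigenvalue cycles.}
Suppose that a linear sensor reports nothing with probability $\epsilon$, and always reports nothing when there is no target. Its Bhattacharyya coefficient is $\epsilon^{t/2}$. This sensor lies outside our model, but the criterion $B>\log\rho$ formally becomes $\epsilon\rho^2<1$. That is the known threshold in the absence of eigenvalue cycles \cite{ParkSahai}.

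Cycles change the answer in our model too. Take $a>1$ and
\[
A=\begin{bmatrix}0&a\\a&0\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix},\qquad Q=I.
\]
Then $(A,C)$ is observable, but $(A^2,C)$ is not detectable. The even and odd frames observe two independent scalar systems with multiplier $a^2$ and noise variance $1+a^2$. The only difference between them is that the first state of the odd system has variance $1$. Let $B'$ be the exponent of the even system. Since $\mathcal N(0,1)\le c\,\mathcal N(0,1+a^2)$, we have $B\ge B'$. Theorem \ref{thm:main}, applied to the even system, shows that the tail index is at most $2B'/\log a^2\le B/\log\rho$. This bound is half of $2B/\log\rho$, so \ref{ass:det} cannot be weakened to detectability of $(A,C)$.

\section{Conclusion}
For an unstable linear Gaussian state that translates a pattern through stationary Gaussian noise, and under \ref{ass:noise}--\ref{ass:det}, the tail index of the optimal error is determined by two numbers. One is the spectral radius of the dynamics, and the other is the Bhattacharyya exponent for detecting the target. Their comparison gives a sharp threshold for every error moment. The exponent can be approximated from finitely many frames, and it has a closed form in the limit of small process noise.

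Several cases remain outside these results. We have not decided boundedness when $p\log\rho=2B$, and we have not treated $\rho=1$ or found the exact index when \ref{ass:det} fails. The proofs also rely on shift invariance, so they do not cover a bounded field of view or motion along the optical axis. It would be of practical interest to know how closely a filter with a fixed computational budget per frame can approach the optimal tail.

\appendices
\section{Proof of Lemma \ref{lem:sep}}\label{app:sep}
We may assume $\delta<\eta$. Put $\epsilon=\delta/(2\eta)$, and choose $q\ge1/\delta$ as in Theorem \ref{thm:sz}.

Let $u\in V$ be nonzero, and suppose that $CA^lu=0$ for more than $\epsilon q$ indices $l\in\{1,\dots,q\}$. These indices contain a progression $l,l+j,\dots,l+(n-1)j$. Since $(A^j,C)$ is detectable, $A^lu$ lies in the stable subspace. It also lies in $V$, so $A^lu=0$. This is impossible, because $A$ is invertible on $V$.

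The $(\lfloor\epsilon q\rfloor+1)$th smallest of the numbers $|CA^lu|$, $1\le l\le q$, is therefore positive on the unit sphere of $V$. It is also continuous. By compactness there is $c_2>0$ such that, for every $u\in V$,
\begin{equation}\label{eq:visible}
|CA^lu|\ge c_2|u|\quad\text{for all but at most }\epsilon q\text{ indices }l\le q.
\end{equation}

Consider the blocks $\{jq+1,\dots,(j+1)q\}$ with $j\ge1$ and $(j+1)q\le t$. They cover all but at most $2q$ of the indices $1,\dots,t$. For each block put
\[
r_j\triangleq\max_{0\le l\le q}|e_{jq+l}-A^l\Pi e_{jq}|.
\]
Then
\[
r_j\le c\Big(|(I-\Pi)e_{jq}|+\sum_{l=0}^{q-1}|u_{jq+l}|\Big).
\]
The sequence $(I-\Pi)e_k$ is the state of a stable linear system, so $\sum_{k\le t}|(I-\Pi)e_k|^2\le cMt$. It follows that $\sum_jr_j^2\le c_3Mt$, where $c_3$ depends only on $A$ and $q$. At most $c_3Mt/D$ blocks have $r_j>\sqrt D$.

In a block with $r_j\le\sqrt D$ and $|e_{jq}|\ge D$, we have $|\Pi e_{jq}|\ge D-\sqrt D$. By \eqref{eq:visible}, all but at most $\epsilon q$ of its indices $k$ satisfy
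\[
|Ce_k|\ge D'\triangleq c_2(D-\sqrt D)-\|C\|\sqrt D.
\]
Using $|K|\le\eta$ at all remaining indices, we obtain
\begin{multline*}
\sum_{k=1}^t|K(Ce_k)|\le\eta q(2+\kappa)\\
+t\Big(\eta\epsilon+\frac{\eta qc_3M}{D}+\sup_{|y|\ge D'}|K(y)|\Big).
\end{multline*}
The first term in parentheses is $\delta/2$. The other two tend to zero as $D\to\infty$, which proves the lemma.\hfill$\square$

\section{Proof of the Estimate \eqref{eq:Bup}}\label{app:spine}
We bound $b_{NL}$ from below, with $L$ large and fixed and $N\to\infty$. Constants $c$ do not depend on $L$ or $N$. Terms written $o(N)$ may depend on $L$.

\emph{Step 1: truncation.}
Restrict $\nu_L$ to the paths with $|x_{k+1}-Ax_k|\le L$ for all $k$. Let $\tilde\nu_a$ be the further restriction to $\{x_L\in\Gamma_a\}$, and let $\mathcal A$ be the finite set of $a$ with $\tilde\nu_a\ne0$. Define
\[
\psi(s)\triangleq\log\sum_{a\in\mathcal A}\E_0Z(\tilde\nu_a)^s.
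\]
Each $Z(\tilde\nu_a)$ has finite moments of all real orders by Jensen's inequality, so $\psi$ is smooth.

The discarded paths have probability at most $c\,e^{-L^2/c}$. Markov's inequality for $|x_L|^{4(n+1)}$ gives $\sum_aP_a^{1/4}\le e^{cL}$. If $P'_a$ is the discarded mass ending in $\Gamma_a$, then for $s\in[1/2,1]$,
\begin{align*}
\Psi_L(s)-e^{\psi(s)}&\le\sum_a(P'_a)^{1/2}\\
&\le\big(c\,e^{-L^2/c}\big)^{1/4}\sum_aP_a^{1/4}.
\end{align*}
On the other hand, \eqref{eq:jensen} gives $\Psi_L(s)\ge e^{-\eta L/8}$. Thus, for large $L$,
\begin{equation}\label{eq:trunc}
\psi(s)\ge\log\Psi_L(s)-\log2,\qquad 1/2\le s\le1.
\end{equation}

\emph{Step 2: concatenation.}
For $\mathbf a=(a_1,\dots,a_N)\in\mathcal A^N$, define $y_0=0$ and $y_j=A^Ly_{j-1}+a_j$. On the $j$th block of $L$ frames, take the measure $\tilde\nu_{a_j}$ translated by the sequence $(A^ly_{j-1})_{l=1}^L$. Let $W_j(\mathbf a)$ be the corresponding value of $Z$. Under $\Prob_0$, these variables are independent over $j$, and $W_j(\mathbf a)$ has the law of $Z(\tilde\nu_{a_j})$.

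The paths of the $j$th block end in $y_j+\Gamma_0$. From any such point, the transition density is at least some $c_4>0$ on $Ay_j+\Gamma_0$, where $c_4$ depends only on $A$ and $Q$. Different sequences $\mathbf a$ give disjoint sets of paths. Hence
\begin{equation}\label{eq:Y}
Z_{NL}\ge c_4^NY,\qquad Y\triangleq\sum_{\mathbf a\in\mathcal A^N}\prod_{j=1}^NW_j(\mathbf a).
\end{equation}

\emph{Step 3: change of measure.}
Let $s$ minimize $\psi(s)/s$ on $[1/2,1]$, and write $\psi,\psi'$ for $\psi(s),\psi'(s)$. Put $S_j=\sum_{l\le j}\log W_l(\mathbf a)$. Let $\Prob_s$ be the joint law of a sequence $\mathbf a$ and the frames that has density $e^{sS_N-N\psi}$ with respect to the product of counting measure and $\Prob_0$.

Under $\Prob_s$, the increments of $S_j$ are independent and identically distributed with mean $\psi'$. Writing $\sqrt Y=Y\cdot Y^{-1/2}$ and expanding the first factor gives
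\begin{equation}\label{eq:spine}
\E_0\sqrt Y=e^{N\psi}\,\E_s\big[e^{(1-s)S_N}Y^{-1/2}\big].
\end{equation}

\emph{Step 4: the size of $Y$ under $\Prob_s$.}
Choose a norm $\|\cdot\|$ on the range of $\Pi_{\rm u}$ such that $\|Au\|\ge\theta\|u\|$ for some $\theta>1$. Let $\mathbf a'$ be a second sequence, with associated points $y'_l$. Say that $(\mathbf a,\mathbf a')$ has \emph{class} $j$ if $j$ is the largest index in $\{0,\dots,N\}$ such that
\begin{equation}\label{eq:class}
\|\Pi_{\rm u}(y_l-y'_l)\|\le L^2\quad\text{for all }l\le j.
\end{equation}
Summing over the $\mathbf a'$ for which the pair has class $j$, put
\[
G_j\triangleq\sum_{\mathbf a'}\Big(e^{-S_j}\prod_{l=1}^NW_l(\mathbf a')\Big)^s.
\]
Since $s\le1$, we have $Y\le\sum_{j=0}^Ne^{S_j}G_j^{1/s}$. Independence of the blocks gives
\begin{multline}\label{eq:G}
\E_sG_j=e^{-N\psi}\sum_{(\mathbf a,\mathbf a')\text{ of class }j}\ \prod_{l\le j}\E_0W_l(\mathbf a')^s\\
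\times\E_0\Big[\prod_{l>j}W_l(\mathbf a)^s\,W_l(\mathbf a')^s\Big].
\end{multline}

Suppose $j<N$. Let $e$ be the difference of two concatenated paths belonging to $\mathbf a$ and $\mathbf a'$. For large $L$, its inputs have norm at most $2L$, including those at the junctions of the blocks. Its stable component is therefore at most $cL$. Moreover,
\begin{align*}
\|\Pi_{\rm u}e_{(j+1)L}\|&\ge L^2-c,\\
\|\Pi_{\rm u}e_{k+1}\|&\ge\theta\|\Pi_{\rm u}e_k\|-cL.
\end{align*}
For large $L$, it follows that $\|\Pi_{\rm u}e_k\|$ grows by a factor of at least $(1+\theta)/2$ at each step after time $(j+1)L$.

Apply Lemma \ref{lem:sep} from that time, with $M=cL^2$ and an arbitrary $\delta>0$. The number $\kappa$ is bounded independently of $N$, $j$ and the paths. Block $j+1$ adds at most $\eta L$ to the overlap. As $\delta$ is arbitrary, the overlap on the blocks after the $j$th is $o(N)$, uniformly. By Lemma \ref{lem:dec} with $F(a,b)=(ab)^s$, the last expectation in \eqref{eq:G} is at most
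\[
e^{o(N)}\prod_{l>j}\E_0W_l(\mathbf a)^s\;\E_0W_l(\mathbf a')^s.
\]

We now count. The powers of $A(I-\Pi_{\rm u})$ grow at most polynomially, so $|(I-\Pi_{\rm u})a|\le L^c$ for all $a\in\mathcal A$. Given $\mathbf a'$ and $a_1,\dots,a_{l-1}$, condition \eqref{eq:class} confines $\Pi_{\rm u}a_l$ to a ball of radius $L^2$. There are thus at most $L^c$ choices of $a_l$ for each $l\le j$. Summing in \eqref{eq:G} gives, for all $0\le j\le N$,
\begin{align*}
\E_sG_j&\le e^{-N\psi}\,(L^ce^{\psi})^j\,e^{2(N-j)\psi+o(N)}\\
&\le L^{cN}e^{(N-j)\psi+o(N)}.
\end{align*}

By Markov's inequality, with $\Prob_s$-probability at least $3/4$ we have $G_j\le4(N+1)\E_sG_j$ for all $j$. By the law of large numbers, with probability at least $3/4$ we have $\max_j|S_j-j\psi'|=o(N)$. On the intersection of these two events,
\[
Y\le L^{cN}\exp\big(N\max(\psi',\psi/s)+o(N)\big).
\]

\emph{Step 5: conclusion.}
Substitute this bound into \eqref{eq:spine}, use \eqref{eq:Y}, and let $N\to\infty$. We obtain
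\[
-BL\ge\psi+(1-s)\psi'-\tfrac12\max(\psi',\psi/s)-c\log L.
\]
By the choice of $s$, one of three cases holds:
\begin{itemize}
\item $1/2<s<1$ and $\psi'=\psi/s$;
\item $s=1/2$ and $\psi'\ge\psi/s$;
\item $s=1$ and $\psi'\le\psi/s$.
\end{itemize}
In each case, the first three terms on the right sum to $\psi/(2s)$. By \eqref{eq:trunc}, $\psi/(2s)\ge-LB_L-\log2$. Therefore $B\le B_L+cL^{-1}\log L$ for all large $L$.\hfill$\square$

\end{document}
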